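\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[ruled,vlined,linesnumbered]{algorithm2e}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\E}{\mathbb E}
\newcommand{\Prob}{\mathbb P}
\newcommand{\cA}{\mathcal A}
\newcommand{\cC}{\mathcal C}
\newcommand{\Reg}{\operatorname{Regret}_T}

\title{A Short Regret Analysis for Nonstationary Bandits\\
with Heterogeneous Arm Classes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In many bandit applications a few arms change often and the rest hardly
change at all. Levy, Touitou and Rosenberg modeled this by splitting $K$ arms
into $M$ known classes, where class $m$ has $K_m$ arms and changes at most
$L_m$ times. They obtained expected dynamic regret
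$O\big(\log^2(TK)\sqrt{MT\sum_m(L_m+1)K_m}\big)$, even for unknown $L_m$.
We give a short, self-contained proof of this guarantee, in the stronger form
$O\big(\log^{3/2}(TK)\sum_m\sqrt{T(L_m+1)K_m}\big)$. Our learner follows an
upper confidence index and tests randomly drawn challenger arms, dropping a
challenger once it falls behind the rewards that the index policy collects
over the same period. This rule removes the need for the counterfactual
executions in the original proof. We also give a separate short proof of the
known-budget theorem for the original algorithm, left unmodified.
\end{abstract}

\section{Introduction}

A bandit learner in a changing environment must keep revisiting arms that it
has already rejected. With $K$ arms, $T$ rounds and $L$ changes, the optimal
dynamic regret is $\sqrt{(L+1)KT}$ up to logarithmic factors, whether $L$ is
known \citep{auer2002} or not \citep{auer2019,chen2019}. This rate charges
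every arm for every change.

\citet{levy2026} showed that one can do better when changes are localized.
If the arms form $M$ known classes with sizes $K_m$ and change budgets $L_m$,
then regret $\widetilde O(\sqrt{MTD})$ is achievable, where
$D=\sum_m(L_m+1)K_m$. Their algorithm \texttt{EBF-H} achieves it given the
budgets, and their algorithm \texttt{AEBF-H} achieves it without them.

The difficult case is that of unknown budgets. There the learner explores a
class faster each time it resets the class, so one must show that
well-aimed exploration leads to a reset \emph{of that class}. In the analysis
of \texttt{AEBF-H}, an exploration request is useful if the optimal arm stays
misjudged for long enough afterwards. Whether it does depends on future
resets, and hence on the requests themselves. The proof resolves this
circularity by constructing an auxiliary execution with resets suppressed,
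showing that it is unaffected by a family of random seeds, trimming its
sequence of hard rounds, and bounding the time needed to serve a request.
This raises a question: \emph{can exploration be arranged so that its success
is settled at the moment it starts?}

We show that it can. Our algorithm, \emph{UCB with Challengers}
(\texttt{UCB-C}), plays a randomly drawn \emph{challenger} in reserved rounds,
alongside the arm of largest index, the \emph{leader}. It drops the challenger
when its total reward falls too far behind that of the leaders over the same
period. This caps the cost of each test in any environment. It also means
that, while the means stay constant, an optimal challenger cannot lose,
whichever arms lead and whichever other classes are reset. If the index of
that arm was too low when it was drawn, its class will be reset. The circular
argument becomes a geometric waiting time.

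\paragraph{Summary of contributions.}
We prove in five short lemmas that \texttt{UCB-C}, without knowing the
budgets, has expected dynamic regret at most
$32\log^{3/2}(2TK)\sum_m\sqrt{T(L_m+1)K_m}+1$ (Theorem~\ref{thm:main}). For
all parameter values this is smaller than both upper bounds of
\citet{levy2026}. The only external result used is the Azuma--Hoeffding
inequality. The proof needs no auxiliary execution, stopped process,
service-time estimate, classification of arms or scheduling rule. Since
Theorem~3.1 of \citet{levy2026} is phrased as a statement about
\texttt{EBF-H}, we also prove that exact statement, with a smaller constant
(Theorem~\ref{thm:ebf}). We do not analyze \texttt{AEBF-H}, whose role is
taken by \texttt{UCB-C}, and we do not revisit the lower bounds.

\subsection{Related Work}

\paragraph{Localized nonstationarity.}
To our knowledge, \citet{levy2026} give the only earlier proof of the
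$\widetilde O(\sqrt{MTD})$ rate. We keep their model and several of their
devices: resetting one class at a time, tuning its exploration rate by its
number of resets, cutting time at changes and resets, and grouping rounds by
the amount by which the optimal arm exceeds its upper confidence bound.
Restarts of single arms \citep{besson2022} and of groups of arms
\citep{nourani2023} were analyzed earlier, with gap-dependent bounds.

\paragraph{Adapting to an unknown number of changes.}
Random checks at many scales, made more frequent after each detected change,
are due to \citet{auer2019}; \citet{chen2019} use related replay phases.
\citet{wei2021} run tests on randomly chosen dyadic blocks and restart when
a test earns more than an optimistic estimate allows. Our reset test follows
that principle. \citet{suk2022} and \citet{abbasi2023} eliminate arms by
comparing their rewards over a common interval, an idea on which our rule for
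dropping challengers rests. For oblivious adversarial losses,
\citet{zhang2026} separates main rounds from challenge rounds, in which
dyadic subroutines try to improve on a main learner. The bounds in all these
works multiply the total number of arms by a global measure of change, so
they do not imply the class-dependent rate.

\paragraph{Index policies.}
Our index is a running minimum of the \texttt{RAW-UCB} index of
\citet{seznec2020}, which takes the smallest upper confidence bound over all
window lengths. The words \emph{leader} and \emph{challenger} are borrowed
from subsampling algorithms \citep{baudry2021}.

\section{Preliminaries}

\paragraph{Heterogeneous nonstationary bandits.}
There are $K\ge2$ arms, divided into nonempty classes $\cA_1,\dots,\cA_M$ of
sizes $K_1,\dots,K_M$. The rewards $R_{a,t}\in[0,1]$ are independent, and
their means $\mu_a(t)$ are fixed in advance. Class $m$ \emph{changes} at
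round $t$ if $\mu_a(t)\ne\mu_a(t-1)$ for some $a\in\cA_m$. An instance is
\emph{admissible} if each class $m$ changes at most
$L_m\in\{0,\dots,T-1\}$ times. (\citet{levy2026} also assume identical
distributions between changes, which we do not need.)

\paragraph{Protocol and dynamic regret.}
The learner is told $T$ and the partition. In round
$t\in[T]:=\{1,\dots,T\}$ it picks an arm $a_t$ and sees $R_{a_t,t}$. Let
$a_t^*$ be the first arm, in a fixed order, that attains
$\mu^*(t):=\max_a\mu_a(t)$. The dynamic regret is
$\Reg:=\sum_{t=1}^T(\mu^*(t)-\mu_{a_t}(t))$.

\paragraph{Additional notation.}
Write $\E[Z;E]:=\E[Z\mathbf 1_E]$ and
\[
\ell:=\log(2TK)>1,\qquad D:=\sum_m(L_m+1)K_m,\qquad
\Gamma:=\sum_m\sqrt{T(L_m+1)K_m}.
\]
Then $\sqrt{TD}\le\Gamma\le\sqrt{MTD}$, the second inequality by
Cauchy--Schwarz. We use the Azuma--Hoeffding inequality
\citep{hoeffding1963,azuma1967} in the following form. If
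$\xi_1,\dots,\xi_n$ are martingale differences, each confined given the past
to an interval of length one, then
$\Prob(|\sum_i\xi_i|>x\sqrt n)\le2e^{-2x^2}$ for all $x>0$.

\section{The UCB-C Algorithm and Main Results}

\paragraph{Cycles, slots and blocks.}
Set
\[
\beta:=\sqrt{3\ell/2}>1,\qquad J:=\lfloor\log_4T\rfloor,\qquad
H:=J+1,\qquad S:=\lfloor T/H\rfloor .
\]
We group the rounds into $S$ \emph{cycles} of length $H$. Cycle $s$ starts at
round $t_s:=(s-1)H+1$, and round $t_s+j$ is its \emph{slot} $j$, for
$0\le j\le J$. The last $T-HS<H$ rounds are played arbitrarily. For
$j\in[J]$, a \emph{$j$-block} is a set of cycles of the form
$\{(i-1)4^j+1,\dots,i4^j\}$ that is contained in $[S]$.

\paragraph{Mechanism 1: indices that follow decreases.}
Each arm $a$ has an index $U_a$, the smallest upper confidence bound computed
for it since its class was last reset. The arm of largest index is the leader
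and is played in slot~0. Only slot-0 rewards enter the indices. If a mean
drops, the index follows it down without any change detection.

\paragraph{Mechanism 2: challengers.}
At the start of a $j$-block, slot $j$ may be given to a random challenger.
The challenger's \emph{lag} is the total reward of slot~0 minus the total
reward of slot $j$, both counted from the start of the block. It is dismissed
if its lag exceeds $2\beta2^j$. A slot without a challenger plays the leader.

\paragraph{Mechanism 3: resets that follow increases.}
If a challenger finishes its block with an average reward well above its own
index, its class is reset. Arms of that class are then drawn more often.

\begin{algorithm}[ht]
\caption{\texttt{UCB-C}: UCB with Challengers}
\DontPrintSemicolon
\KwIn{Horizon $T$ and classes $\cA_1,\dots,\cA_M$.}
Give every arm $a$ the index $U_a\gets1$ and an empty record. Set
$k_m\gets1$ for all $m$.\;
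\For{$s=1,\dots,S$}{
  Set $\rho_a\gets H\sqrt{k_m/(TK_m)}$ for all $m$ and $a\in\cA_m$.\;
  \ForEach{$j\in[J]$ such that a $j$-block starts at $s$ and
           $2^j\sum_a\rho_a\le1$}{
    Hold a \emph{draw}: slot $j$ gets challenger $a$ with probability
    $2^j\rho_a$, and no challenger with the remaining probability.\;
  }
  Choose the leader $g_s\in\arg\max_aU_a$.\;
  Play each challenger in its slot, and $g_s$ in all other slots.\;
  Append the slot-0 reward to the record of $g_s$. With $\bar x_n$ the
  average of the last $n$ entries of this record, set
  $U_{g_s}\gets\min\{U_{g_s},\ \min_n(\bar x_n+\beta/\sqrt n)\}$.\;
  \For{$j=1,\dots,J$ such that slot $j$ still has a challenger
       $a\in\cA_m$}{
    \uIf{its lag exceeds $2\beta2^j$}{Dismiss it.\;}
    \ElseIf{its block ends at $s$}{
      Dismiss it.\;
      \If{the average slot-$j$ reward in the block exceeds
          $U_a+\beta2^{-j}$}{
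        \emph{Reset class $m$}: set its indices to $1$, empty its records,
        dismiss all challengers that belong to it, and set
        $k_m\gets k_m+1$.\;
      }
    }
  }
}
\end{algorithm}

\begin{theorem}[Dynamic regret with unknown budgets]\label{thm:main}
On every admissible instance, \texttt{UCB-C} satisfies
\[
\E[\Reg]\;\le\;32\,\ell^{3/2}\,\Gamma+1
\;\le\;32\log^{3/2}(2TK)\sqrt{MTD}+1 .
\]
\end{theorem}

For comparison, \citet{levy2026} prove $4096\,\ell^2\sqrt{MTD}+1$ with known
budgets (their Theorem~3.1) and $16384\lceil\ell\rceil^2\sqrt{MTD}+3$ with
unknown budgets (their Theorem~D.1).

\paragraph{The original algorithm.}
Tracking only the extreme confidence bounds of each arm also shortens the
analysis of \texttt{EBF-H}. Appendix~\ref{app:ebf} recalls that algorithm and
proves the next theorem. It is not needed for Theorem~\ref{thm:main}.

\begin{theorem}[Dynamic regret of \texttt{EBF-H}]\label{thm:ebf}
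On every admissible instance, \texttt{EBF-H} satisfies
$\E[\Reg]\le316\log^2(2TK)\sqrt{MTD}+1$.
\end{theorem}

\section{Dynamic Regret Analysis}

This section contains the complete proof of Theorem~\ref{thm:main}. We write
$U_a(s)$ for the index of arm $a$ at the start of cycle $s$. Indices lie in
$[0,1]$ and increase only at resets.

\subsection{Foundations: Concentration and Local Resets}

We consider $H+K$ increasing sequences of rounds, called \emph{streams}. Each
slot gives one, consisting of its rounds. Each arm gives one, consisting of
the slot-0 rounds in which it is played.

\begin{lemma}[Concentration]\label{lem:conc}
Let $\cC$ be the event that
$\big|\sum_{t\in X}(R_{a_t,t}-\mu_{a_t}(t))\big|\le\beta\sqrt{|X|}$
for every set $X$ of consecutive terms of a stream. Then
$\Prob(\cC)\ge1-1/T$.
\end{lemma}

\begin{proof}
The arm played in a round, and the streams containing the round, are
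determined before its reward is seen. So the centered rewards along a stream,
padded with zeros to length $S$, are martingale differences of conditional
range at most one. There are at most $(H+K)S^2\le(K+1)T^2$ ways to choose a
stream and a range of positions in it. By Azuma--Hoeffding, each choice fails
with probability at most $2e^{-2\beta^2}=2(2TK)^{-3}$. Take a union bound.
\end{proof}

\begin{lemma}[Number of resets]\label{lem:resets}
On $\cC$, class $m$ is reset at most $L_m$ times. Hence at all times
$k_m\le L_m+1$ and $\sum_a\rho_a\le\bar\rho:=H\Gamma/T$.
\end{lemma}

\begin{proof}
Suppose that challenger $a$ of slot $j$ resets class $m$. Consider the rounds
since the previous reset of this class, or since the start if there is none.
They include the challenger's whole block and all rounds in the record of
$a$. If $a$ had a constant mean $\mu$ on these rounds, then $\cC$ would give
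$U_a\ge\mu$ and a block average of at most $\mu+\beta2^{-j}$, so no reset
would occur. Thus each reset uses up a different change of class $m$.
\end{proof}

Say that class $m$ has a \emph{cut} after cycle $s<S$ if it is reset in cycle
$s$ or its means are not constant on $[t_s,t_{s+1}]$. On $\cC$, class $m$ has
at most $2L_m$ cuts.

\subsection{The Three-Term Regret Decomposition}

Let $b_s:=a^*_{t_s}$ be the optimal arm at the start of cycle $s$, and let
$r_s:=\mu^*(t_s)-U_{b_s}(s)\le1$ be its \emph{residual}. Let $Q_s$ be the set
of rounds of cycle $s$ whose slot has a challenger. Define
\[
Z_1:=\sum_{s}\sum_{t\in Q_s}\big(\mu_{g_s}(t_s)-\mu_{a_t}(t)\big),\qquad
Z_2:=\sum_{s}\big(U_{g_s}(s)-\mu_{g_s}(t_s)\big),\qquad
Z_3:=\sum_{s}r_s .
\]
Since the leader has the largest index, its gap
$\delta_s:=\mu^*(t_s)-\mu_{g_s}(t_s)$ satisfies $\sum_s\delta_s\le Z_2+Z_3$.
If no mean changes within cycle $s$, each of its rounds $t$ has regret
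$\delta_s$, plus $\mu_{g_s}(t_s)-\mu_{a_t}(t)$ when $t\in Q_s$. In any other
cycle this formula understates the regret by at most $1$ per round. Those
cycles and the final $T-HS$ rounds contain at most
$\min\{T,H(\sum_mL_m+1)\}\le\sqrt{HTD}\le H\Gamma$ rounds. Therefore
\begin{equation}\label{eq:decomp}
\Reg\le Z_1+H(Z_2+Z_3)+H\Gamma .
\end{equation}

\subsection{Controlling the Regret Components}

\paragraph{Term (i): playing challengers.}
The lag rule bounds the cost of a challenger however the means move.

\begin{lemma}[Bounding Term (i)]\label{lem:one}
$\E[Z_1;\cC]\le5\beta H\Gamma$.
\end{lemma}

\begin{proof}
A challenger of slot $j$ is played in at most $4^j$ consecutive cycles, and
its final lag is at most $2\beta2^j+1$. On $\cC$, replacing rewards by means
in slots $0$ and $j$ changes the lag by at most $2\beta2^j$. So the challenger
contributes at most $5\beta2^j$ to $Z_1$. On $\cC$ every draw is held with
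$\sum_a\rho_a\le\bar\rho$, and a draw held under this condition produces a
challenger with probability at most $2^j\bar\rho$. As there are at most
$S/4^j$ $j$-blocks,
\[
\E[Z_1;\cC]\le\sum_{j=1}^J\frac S{4^j}\cdot2^j\bar\rho\cdot5\beta2^j
\le5\beta T\bar\rho=5\beta H\Gamma .\qedhere
\]
\end{proof}

\paragraph{Term (ii): overestimating the leader.}
This is the usual sum of confidence radii, restarted at each cut.

\begin{lemma}[Bounding Term (ii)]\label{lem:two}
On $\cC$, $Z_2\le6\beta\Gamma$.
\end{lemma}

\begin{proof}
Fix $a\in\cA_m$ and one of the at most $2L_m+1$ intervals into which the cuts
of class $m$ divide $[S]$. Once $a$ has led $n\ge1$ times in this interval,
the last $n$ entries of its record all have its current mean. Its index then
exceeds that mean by at most $2\beta/\sqrt n$. If $a$ leads $N$ times in the
interval, these cycles contribute at most
$1+\sum_{n=1}^{N-1}2\beta/\sqrt n\le4\beta\sqrt N$ for $N\ge1$. There are at
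most $2D$ arm--interval pairs, and their values of $N$ sum to $S$. By
Cauchy--Schwarz, $Z_2\le4\beta\sqrt{2DS}\le6\beta\Gamma$.
\end{proof}

\paragraph{Term (iii): underestimating the optimal arm.}
A residual of order $\beta2^{-j}$ is exposed as soon as slot $j$ draws the
optimal arm for a block without changes. We pay for the blocks spent waiting
for such a draw, and for stretches too short to contain a block.

\begin{lemma}[Bounding Term (iii)]\label{lem:three}
$\E[Z_3;\cC]\le20\beta\Gamma$.
\end{lemma}

\begin{proof}
Put $\varepsilon_j:=2\beta2^{-j}$. Call a $j$-block with first cycle $s$
\emph{stale} if a draw is held for it, all means are constant on its rounds,
and $r_s>\varepsilon_j$. Its \emph{type} is $(j,m,k)$, where $b_s\in\cA_m$
and $k$ is the value of $k_m$ at the draw. It is a \emph{hit} if the draw
selects $b_s$.

\medskip\noindent\textbf{Step 1: On $\cC$, class $m$ is reset during every hit
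of type $(j,m,k)$.}
Suppose not. Then no reset dismisses the challenger $b_s$ or raises its
index. This arm is optimal throughout the block. So, whichever arms lead, its
lag after $n\le4^j$ cycles is at most $2\beta\sqrt n\le2\beta2^j$. It
therefore finishes the block, with average reward at least
$\mu^*(t_s)-\beta2^{-j}>U_{b_s}(s)+\beta2^{-j}$. This resets class $m$, a
contradiction.

\medskip\noindent\textbf{Step 2: There are few stale blocks.}
Let $W_{j,m,k}$ count the stale blocks of type $(j,m,k)$ that are not
preceded by a hit of that type. Since the means are fixed in advance, whether
a block is counted is determined before its draw. Each counted block is a hit
with conditional probability $p_{j,m,k}:=2^jH\sqrt{k/(TK_m)}$, and at most one
of them is a hit. Hence $p_{j,m,k}\,\E[W_{j,m,k}]\le1$. On $\cC$, Step~1 gives
$k_m>k$ after a hit, so $W_{j,m,k}$ counts \emph{all} stale blocks of its
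type. Give each stale $j$-block the weight
$4^j\cdot2\varepsilon_j=4\beta2^j$, and let $W$ be the total weight. By
Lemma~\ref{lem:resets},
\[
\E[W;\cC]\le\sum_{j=1}^J\sum_m\sum_{k=1}^{L_m+1}\frac{4\beta2^j}{p_{j,m,k}}
=\frac{4\beta J}{H}\sum_m\sqrt{TK_m}\sum_{k=1}^{L_m+1}\frac1{\sqrt k}
\le8\beta\Gamma .
\]

\noindent\textbf{Step 3: On $\cC$, $Z_3\le W+12\beta\Gamma$.}
Cycles with $r_s\le4\beta\bar\rho$ contribute at most
$4\beta\bar\rho S\le4\beta\Gamma$. Every other cycle has
$\varepsilon_j<r_s\le2\varepsilon_j$ for some $j\ge1$ with $2^j\bar\rho<1$.
Any such $j$ is at most $J$, because $\bar\rho\ge T^{-1/2}$, and a draw is
held for every $j$-block, by Lemma~\ref{lem:resets}.

The cuts of all classes together divide $[S]$ into at most $2D$ pieces. Within
a piece, the means and $b_s$ are constant and no index increases, so $r_s$ is
nondecreasing. For each $j$ as above, the cycles of the piece with
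$\varepsilon_j<r_s\le2\varepsilon_j$ therefore form an interval $I$. Every
$j$-block that lies in $I$ and avoids its last cycle is stale, and its
residuals sum to at most its weight. These blocks cover all but at most
$2\cdot4^j$ cycles of $I$. The uncovered cycles contribute at most
\[
2\varepsilon_j\min\{|I|,\,2\cdot4^j\}
\le2\varepsilon_j\sqrt{2\cdot4^j|I|}=4\beta\sqrt{2|I|}.
\]
There are at most $2DJ$ intervals $I$, and they are disjoint. By
Cauchy--Schwarz these contributions sum to at most
$8\beta\sqrt{DJS}\le8\beta\Gamma$. This proves Step~3, and the lemma follows
from Step~2.
\end{proof}

\subsection{Synthesis}

The event $\cC^c$ contributes at most $T\,\Prob(\cC^c)\le1$ to the expected
regret. Substituting Lemmas~\ref{lem:one}--\ref{lem:three} into
\eqref{eq:decomp} gives
\[
\E[\Reg]\le(5+6+20+1)\,\beta H\Gamma+1=32\beta H\Gamma+1 .
\]
Finally, $H\le\log_4(4T)\le\ell/\log4$ and $\sqrt{3/2}<\log4$, so
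$\beta H\le\ell^{3/2}$. This proves Theorem~\ref{thm:main}.\qed

\section{Discussion and Future Work}

The simplification comes from judging a challenger against rewards collected
alongside it. Its success then depends only on the past and on the fixed mean
sequence, up to concentration, so the future of the algorithm never has to be
examined.

The proof also refines the dependence on the classes. When the products
$(L_m+1)K_m$ are all equal, $\Gamma=\sqrt{MTD}$, in agreement with the
class-search lower bound of \citet{levy2026}. When $(L_1+1)K_1=M^2$ and the
other classes are single arms with budget zero, $\Gamma\le2\sqrt{TD}$ and the
factor $\sqrt M$ disappears. The bound is not tight everywhere: if all classes
are stationary single arms, then $\Gamma=K\sqrt T$, whereas a learner that
knows this achieves order $\sqrt{KT}$. We leave open the exact rate for every
profile of sizes and budgets.

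\subsection*{AI use statement}
The arguments and the text of this paper were produced by an AI system.

\appendix

\section{The Known-Budget Bound for EBF-H}\label{app:ebf}

We prove Theorem~\ref{thm:ebf}. The charging of counters, the waiting time for
a refresh and the comparison arm are taken from \citet{levy2026}. Three things
shorten their argument. A single reference arm replaces the blocking arms and
representatives. One contradiction replaces the class thresholds and the three
monitoring regions. Summing squared radii replaces the count of rounds by
number of pulls.

\subsection{The EBF-H Algorithm}

Let $\Lambda:=\lceil\ell\rceil\le2\ell$ and $J_{\max}:=\lceil\log_2T\rceil$, so
that $J_{\max}+1\le\log_2(4T)\le3\ell/2$. Let $q_m:=\sqrt{(L_m+1)/(TK_m)}$.
Suppose arm $a$ is pulled $n$ times in an interval $I$ of rounds, with average
reward $\hat\mu_a(I)$, taken to be $0$ if $n=0$. Put
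\[
c_a(I):=\sqrt{8\ell/\max\{n,1\}},\qquad
\hat\mu_a^{\pm i}(I):=\hat\mu_a(I)\pm i\,c_a(I).
\]
Each class has a phase start $\phi_m$, initially $1$. At round $t$, a
\emph{window} of $a\in\cA_m$ is a possibly empty subinterval of
$[\phi_m,t-1]$. Each arm has counters $(a,j)$ for $0\le j\le J_{\max}$,
initially zero. Round $t$ proceeds as follows.

\begin{enumerate}
\item For each $m$, if some $a\in\cA_m$ has windows with
$\hat\mu_a^{-1}(I)>\hat\mu_a^{+1}(I')$, reset the class: $\phi_m\gets t$.
\item A \emph{certificate} against $a$ consists of an arm $b\ne a$ and windows
$I$ of $a$ and $I'$ of $b$ with $\hat\mu_b^{-3}(I')>\hat\mu_a^{+3}(I)$. If one
exists, $a$ is \emph{bad}, and $\Delta_t(a)$ is the largest value of
$\hat\mu_b^{-1}(I')-\hat\mu_a^{+1}(I)$ over certificates against it. Otherwise
$a$ is \emph{good}, and we put $\Delta_t(a):=0$.
\item Each counter $(a,j)$ with $a\in\cA_m$ is \emph{refreshed} to
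$2^{2j+5}\Lambda$, independently, with probability $2^{-j}q_m$.
\item Counter $(a,j)$ is \emph{live} if it is positive, $a$ is bad, and
$j\le\lceil-\log_2\Delta_t(a)\rceil$. The last condition says
$\Delta_t(a)<2^{1-j}$. An arm is \emph{eligible} if it is good or has a live
counter.
\item Independently and uniformly, draw a class containing an eligible arm and
a scale $h\in\{0,\dots,J_{\max}\}$. Play the eligible arm of that class whose
$2^h$-th most recent pull in the phase is oldest, a missing pull having time
$-\infty$. Decrease each live counter of the played arm by one.
\end{enumerate}

\subsection{Proof of Theorem~\ref{thm:ebf}}

\paragraph{Foundations.}
Let $\cC'$ be the event of Lemma~\ref{lem:conc} with $K$ streams, namely the
pulls of each arm, and with $\sqrt{8\ell}$ in place of $\beta$. The same proof
gives $\Prob(\cC')\ge1-1/T$. On $\cC'$, if $a$ has constant mean $\mu$ on $I$,
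then $|\hat\mu_a(I)-\mu|\le c_a(I)$. This also holds when $I$ contains no
pulls, since then $c_a(I)>1$. So a reset requires a change within the phase
that it ends, and class $m$ is reset at most $L_m$ times.

Start a new \emph{piece} of class $m$ at each of its changes and resets. On
$\cC'$ there are at most $2D$ arm--piece pairs. At round $t$, the
\emph{current window} of $a\in\cA_m$ is the part of the current piece of class
$m$ before $t$. Let $c_a(t)$ be the radius of $a$ on this window, and let
$w_t$ be the largest $c_a(t)$ over eligible arms.

After step~1, let $\underline\mu_a:=\max_I\hat\mu_a^{-1}(I)$ and
$\overline\mu_a:=\min_I\hat\mu_a^{+1}(I)$, over the windows of $a$. That step
ensures $\underline\mu_a\le\overline\mu_a$. Using the current window, we get
on $\cC'$
\begin{equation}\label{eq:sandwich}
\mu_a(t)-2c_a(t)\le\underline\mu_a\le\overline\mu_a\le\mu_a(t)+2c_a(t).
\end{equation}
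Let $g$ maximize $\underline\mu_a$. Every bad arm $a$ satisfies
\begin{equation}\label{eq:gap}
0<\Delta_t(a)\le\underline\mu_g-\overline\mu_a .
\end{equation}
This fails for $a=g$, so $g$ is good and hence eligible.

\paragraph{Regret decomposition.}
Work on $\cC'$ and let $b\ne a_t$ be eligible. If the current windows of $b$
and $a_t$ form a certificate against $a_t$, then
$\mu_b(t)-\mu_{a_t}(t)\le\Delta_t(a_t)+4w_t$. If they do not, then
$\mu_b(t)-\mu_{a_t}(t)\le8w_t$. So
$\mu_b(t)-\mu_{a_t}(t)\le\Delta_t(a_t)+8w_t$ for every eligible $b$. Take
$b=a_t^*$ if that arm is eligible. Otherwise take $b=g$, for which
$\underline\mu_g\le\mu_g(t)+2w_t$ by \eqref{eq:sandwich}. We obtain
\begin{equation}\label{eq:ebf}
\mu^*(t)-\mu_{a_t}(t)\le\Delta_t(a_t)+10w_t+d_t,
\end{equation}
where $d_t:=\max\{\mu^*(t)-\underline\mu_g,0\}$ if $a^*_t$ is not eligible, and
$d_t:=0$ otherwise.

\paragraph{Term (i): bad arms.}
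Each pull of a bad arm decreases a counter $(a_t,j)$ with
$\Delta_t(a_t)<2^{1-j}$. Each refresh of $(a,j)$ allows at most
$2^{2j+5}\Lambda$ decreases. Hence
\[
\E\sum_t\Delta_t(a_t)
\le\sum_mK_m\sum_{j=0}^{J_{\max}}T2^{-j}q_m\cdot2^{2j+5}\Lambda\cdot2^{1-j}
=64\Lambda(J_{\max}+1)\Gamma\le192\,\ell^2\Gamma .
\]

\paragraph{Term (ii): confidence radii.}
Let $x$ be an eligible arm with $c_x(t)=w_t$, and let $n$ be its number of
pulls in its current window. Let $h\le J_{\max}$ be the least nonnegative
integer with $2^h>n$. With conditional probability at least
$p:=1/(M(J_{\max}+1))$, step~5 draws the class of $x$ and this $h$. The
$2^h$-th most recent pull of $x$ precedes the current window, so the same then
holds for $a_t$. Thus $a_t$ has fewer than $2^h\le2\max\{n,1\}$ pulls in that
window, and $c_{a_t}(t)^2\ge w_t^2/2$. It follows that
$\E[w_t^2]\le(2/p)\,\E[c_{a_t}(t)^2]$.

The pulls of one arm in one piece contribute at most
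$8\ell(2+\log T)\le16\ell^2$ to $\sum_tc_{a_t}(t)^2$. The number of arm--piece
pairs with a pull is at most $2D$ on $\cC'$ and at most $T$ always, so its
mean is at most $3D$. Therefore
$\E\sum_tw_t^2\le96\ell^2D/p\le144\ell^3MD$, and Cauchy--Schwarz gives
\[
\E\sum_tw_t\le12\,\ell^{3/2}\sqrt{MTD}.
\]

\paragraph{Term (iii): delayed detection.}
Work on $\cC'$ and suppose $d_t>0$. Let $a:=a_t^*\in\cA_m$ and
$r:=\mu^*(t)-\overline\mu_a\le1$. Arm $a$ is bad, so \eqref{eq:gap} gives
$r\ge d_t+\Delta_t(a)$. Rounds with $r\le2^{-J_{\max}}$ contribute at most $1$
to $\sum_td_t$ in total. Otherwise choose $j\in[J_{\max}]$ with
$2^{-j}<r\le2^{1-j}$. Then $d_t\le2^{1-j}$ and $\Delta_t(a)<2^{1-j}$. As $a$
is not eligible, its counter $(a,j)$ is zero.

Let $\sigma\le t$ be the latest change of class $m$, or $1$ if there is none.
We have $\phi_m<\sigma$, since otherwise $a$ would have its current mean on
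every window, giving $r\le0$. So the current window is $[\sigma,t-1]$. If
$(a,j)$ had been refreshed in $[\sigma,t]$, this window would contain at least
$2^{2j+5}\Lambda$ pulls of $a$. Then \eqref{eq:sandwich} would give
$r\le2c_a(t)\le2^{-j}$, a contradiction. Thus $t$ precedes the first refresh
of $(a,j)$ at or after $\sigma$.

There are at most $L_m+1$ values of $\sigma$, all fixed by the instance, and
$\sigma$ determines $a$ as the first best arm of class $m$ at that round. For
each $(m,\sigma,j)$, the expected wait for the refresh is at most $2^j/q_m$.
Hence
\[
\E\Big[\sum_td_t;\cC'\Big]
\le1+\sum_m(L_m+1)\sum_{j=1}^{J_{\max}}2^{1-j}\,\frac{2^j}{q_m}
=1+2J_{\max}\Gamma\le4\ell\Gamma .
\]

\paragraph{Synthesis.}
Sum \eqref{eq:ebf} over $t$ on $\cC'$, use $\Gamma\le\sqrt{MTD}$ and $\ell>1$,
and add $1$ for the complement of $\cC'$. This gives
\[
\E[\Reg]\le(192+120+4)\,\ell^2\sqrt{MTD}+1=316\,\ell^2\sqrt{MTD}+1,
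\]
which proves Theorem~\ref{thm:ebf}.\qed

\end{document}
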